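# Correlation between Consecutive Layers Offsets the Gradient Explosion of BN and ReLU, but Only above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks with batch normalization (BN) and ReLU have exponentially large gradients at the usual initialization. Paik and Choi proposed that correlation between activations offsets this explosion. We ask whether it suffices to correlate each unit with the same unit in the preceding layer, by adding $\rho I$ to Gaussian weights. We answer this in the wide limit, with Gaussian inputs and exact BN statistics. There is a threshold $\rho_*\approx1.30$. Below it, the gradient variance grows exponentially in the depth $L$. Above it, the gradient variance is asymptotic to a constant times $\log L$, although the layers remain nonlinear and no parameter depends on $L$. The cause is that a fixed share of each unit's variance moves to an event of probability of order $L^{-2}$. With a BN shift $\beta$, the logarithmic phase exists if and only if $\beta<1/\sqrt2$.

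## 1 Introduction

Batch normalization (Ioffe & Szegedy, 2015) keeps the forward signal at a fixed scale, but it does not do the same for the gradient. In a wide ReLU network with centered Gaussian weights, each layer multiplies the gradient variance by about $\pi/(\pi-1)$ (Luther & Seung, 2019; Yang et al., 2019).

Paik & Choi (2023) express this factor as a function $C(R)$ of the mean-to-deviation ratio of independent Gaussian activations. They observe that the explosion subsides during training, and attribute this to correlation between the units of a layer. This suggests putting correlation into the network from the start. Correlation across the width does not help when the activations are Gaussian and the next weights are drawn independently (Section 2.1). We therefore ask: **can correlation along the depth offset the explosion, and how much is needed?**

One might expect every correlation below one to leave some exponential growth. We show instead that exponential growth ends at a correlation of about $0.79$. We obtain the threshold exactly, together with the growth on both sides of it. The proof does not assume that the forward signal converges to a fixed point. We establish its convergence in distribution, and find that the limit can have less variance than BN enforces at every finite depth.

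## 2 How Gradient Explosion Stops

Let $x^0\sim N(\beta\mathbf 1,I_d)$ and

$$x^{n+1}=\mathrm{BN}\big(W^n\,\mathrm{ReLU}(x^n)\big),\qquad \mathrm{BN}(z)_i=\frac{z_i-\mathbb E_xz_i}{\sqrt{\mathrm{Var}_x z_i}}+\beta .$$

As in Paik & Choi (2023), the BN statistics have no sampling error and are held fixed during backpropagation. The parameter $R$ of that paper is $\beta/\sqrt2$, and standard BN has $\beta=0$. We take

$$W^n=\rho I+\Omega^n/\sqrt d,\qquad \rho>0,$$

where all entries of the matrices $\Omega^n$ are independent standard normal variables. In the wide limit, the correlation between $x_i^{n+1}$ and $\mathrm{ReLU}(x_i^n)$ is $\rho/\sqrt{1+\rho^2}$.

Backpropagate an independent output gradient $g^L\sim N(0,I_d)$. For $0\le k<L$, the ratio studied by Paik and Choi is

$$G^{(d)}_{k,L}=\frac{\sum_i\mathrm{Var}(x_i^k)\mathrm{Var}(g_i^k)}{\sum_j\mathrm{Var}(x_j^L)\mathrm{Var}(g_j^L)}=\frac1d\,\mathbb E_x\Big\|\frac{\partial x^L}{\partial x^k}\Big\|_F^2 .$$

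Throughout, $Z,Z_0,Z_1,\dots$ are independent standard normal variables, $\bar\Phi(t)=P(Z>t)$, and $t^\pm=\max(\pm t,0)$. Put $b=\beta\sqrt{1+\rho^2}$. A single unit, scaled by $\sqrt{1+\rho^2}$, is described by $X_0=b+\sqrt{1+\rho^2}Z_0$ and

$$X_{n+1}=\theta_n(X_n^+-m_n)+b+Z_{n+1},\qquad m_n=\mathbb EX_n^+,\qquad \theta_n=\frac{\rho}{\sqrt{\mathrm{Var}X_n^+}}. \tag{1}$$

**Proposition 2.1.** *Let $B_n=1\{X_n>0\}$, $\Gamma_k=1$, and*

$$\Gamma_{n+1}=\theta_n^2\big(B_n\Gamma_n+\rho^{-2}\mathbb E[B_n\Gamma_n]\big),\qquad n\ge k. \tag{2}$$

*For fixed $k<L$, as $d\to\infty$, the ratio $G^{(d)}_{k,L}$ converges in probability to $G_{k,L}:=\mathbb E\Gamma_L$.*

*Proof.* See Appendix A.1.

Write $G_L=G_{0,L}$. For every $\rho$, the first layer gives $G_1=\bar\Phi(-\beta)/\mathrm{Var}(\beta+Z)^+=C(R)$. The effect of $\rho$ appears only with depth.

The thresholds come from the maximum of a Gaussian random walk,

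$$M_\delta=\max_{\ell\ge0}\sum_{j=1}^{\ell}(Z_j-\delta),\qquad \delta>0.$$

Its law is the unique solution of $M\overset d=(M-\delta+Z)^+$. By Spitzer (1956),

$$\mathbb EM_\delta=\sum_{\ell\ge1}\frac{\mathbb E(Z-\delta\sqrt\ell)^+}{\sqrt\ell},\qquad \mathrm{Var}M_\delta=\sum_{\ell\ge1}\mathbb E\big((Z-\delta\sqrt\ell)^+\big)^2 .$$

The function $\mathbb EM_\delta-\delta$ decreases strictly and continuously from $+\infty$ to $-\infty$. We can therefore define $\delta$, $v$ and $\tau$ by

$$\mathbb EM_\delta-\delta=b,\qquad v=\mathrm{Var}M_\delta,\qquad \tau=\sum_{\ell\ge1}\bar\Phi(\delta\sqrt\ell). \tag{3}$$

For $\beta=0$ these do not depend on $\rho$, and $\delta\approx0.51$, $v\approx0.78$, $\tau\approx1.70$. No proof uses these approximations.

**Theorem 2.2.** *If $\rho^2\le v$, then $X_n$ converges in law, and the limit has the full variance $1+\rho^2$.*

*If $\rho^2>v$, then $X_n^+$ converges in law to $M_\delta$, while $\mathrm{Var}X_n^+\to\rho^2$. The missing variance lies on the event $O_n=\{X_0>0,\dots,X_n>0\}$:*

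$$P(O_n)\sim\frac{2(\rho^2-v)}{\delta^2n^2},\qquad \mathbb E[X_n^2;O_n]\to\rho^2-v .$$

*Proof.* See Appendices A.2 and A.3.

Our main result shows that the gradient changes behavior at a second, larger threshold.

**Theorem 2.3.** *We have $v<\tau$, and the following hold as $L\to\infty$.*

1. *If $\rho^2<\tau$, then $G_L^{1/L}\to\chi$ for some $\chi>1$.*
2. *If $\rho^2=\tau$, then $G_L^{1/L}\to1$.*
3. *If $\rho^2>\tau$, then $G_L\sim\alpha\log L$ for some $\alpha\in(0,\infty)$. Moreover, there are $c,C>0$ such that for all $L\ge2$ and all $k<L$,*
$$cL^{-2}\le G_{k,L}\le C\log L .$$

*Proof.* See Appendix A.4, which also identifies $\chi$ and $\alpha$.

**Corollary 2.4.** *For $\beta\le0$, there is a single threshold $\rho_*(\beta)$, with exponential growth below it and logarithmic growth above it. We have $\rho_*(0)=\sqrt\tau<2$, and $\rho_*(\beta)\to0$ as $\beta\to-\infty$. For $0<\beta<1/\sqrt2$, the growth is logarithmic for all sufficiently large $\rho$. For $\beta\ge1/\sqrt2$, that is, $R\ge1/2$, it is exponential for every $\rho$.*

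*Proof.* See Appendix A.5.

**Remark 2.5.** A positive shift lowers the one-layer factor $C(R)$ by making ReLU more nearly linear. Nevertheless, such a shift can turn logarithmic growth back into exponential growth.

**Remark 2.6.** The logarithmic phase is not pseudo-linear in the sense of Philipp et al. (2017). For $\beta=0$, a deep unit is active with probability tending to $P(M_\delta>0)\approx0.46$. The random matrix supplies the fraction $1/(1+\rho^2)$ of the variance in every layer.

The two thresholds have a simple interpretation. The mean subtracted by BN acts as a downward drift, and ReLU reflects the unit at zero. A stationary reflected walk holds only the variance $v$. If BN demands more, the remainder goes to rare inputs for which the gate has never closed.

Meanwhile, sensitivity that enters a typical unit survives until its gate closes, which takes $\tau$ layers on average. In each of those layers it passes on a share $\rho^{-2}$ to the other units. It therefore multiplies exponentially when $\tau/\rho^2>1$. When $\tau/\rho^2<1$, the rare inputs determine the growth.

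### 2.1 Why Correlation within a Layer Does Not Suffice

Take $\rho=0$, and let the input have $N(\beta,1)$ marginals with arbitrary dependence. Let $\Sigma=\mathrm{Cov}(\mathrm{ReLU}(x))$. A normalized row $u$ of the weight matrix is uniform on the sphere. By Jensen's inequality, the expected one-layer ratio is

$$\mathbb E\frac{\bar\Phi(-\beta)}{u^\top\Sigma u}\ \ge\ \frac{d\,\bar\Phi(-\beta)}{\mathrm{tr}\,\Sigma}=C(R).$$

Labatie (2019) makes a related observation. In particular, the limiting value $\pi/(\pi+1)$ stated for perfectly correlated inputs in Theorem 2.8 of Paik & Choi (2023) cannot hold for unit variances. In their notation, the proof sets $\mathbb E[\hat\mu_j(P_j+N_j)]$ to zero, although $\hat\mu_j=(P_j+N_j)/\sqrt{2\pi}$. This does not contradict their experiments, in which the weights are trained.

## 3 Previous Solutions

Yang et al. (2019) show that centered Gaussian weights give exponential explosion for general activations, assuming gradient independence and convergence to a symmetric fixed point. Soleymani et al. (2026) construct weights for which normalized networks have exponential Lipschitz constants.

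Several remedies keep BN but weaken the nonlinearity. The initialization of Balduzzi et al. (2017) makes the network exactly linear. Meterez et al. (2023) prove depth-independent gradient bounds for orthogonal weights and linear activations, and study activations shaped toward the identity experimentally. In residual networks with BN, the nonlinear branch has a vanishing share of the variance (De & Smith, 2020), and gradients grow like a power of the depth (Taki, 2017; Labatie, 2019). Theorem 2.3 gives slower growth than any power, with unmodified ReLU and the same weight distribution in every layer.

The weight parameterization is not ours. It is the fully connected form of DiracNets (Zagoruyko & Komodakis, 2017), which were trained successfully at depth 100 from an initialization corresponding to $\rho=10$. We know of no earlier derivation of a threshold or a growth law for it under BN. Closest to Theorem 2.2 is the work of Nachum et al. (2024), in which recentering and ReLU separate one sample from a collapsing batch. Here the typical inputs keep a nondegenerate distribution.

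Our proof uses the excess wealth order of Shaked & Shanthikumar (1998). Its stability under log-concave convolution is known (Hu et al., 2006), and we reprove the case we need. Monotone iteration from a minimal state follows Loynes (1962). The escape of variance is analogous to the escape of mass in the Becker–Döring equations (Ball et al., 1986). The observation that connects these tools to BN is that the whole recursion (1), including both of its statistics, can be made monotone in this order.

## 4 Solution

The results give the following initialization for a plain BN–ReLU network.

- Keep the default BN scale $1$ and shift $0$.
- Use $W=\rho I+\Omega/\sqrt d$ with a fixed $\rho>\rho_*(0)\approx1.30$. Corollary 2.4 certifies $\rho=2$ without numerical evaluation.
- Apply the identity term after ReLU, as in Section 2.

The last point matters. For the block $x\mapsto ax+\sqrt{1-a^2}\,\mathrm{BN}(\Omega\,\mathrm{ReLU}(x))$, the usual mean-field calculation gives the factor $a^2+(1-a^2)\pi/(\pi-1)$, which exceeds one for every $0\le a<1$.

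## 5 Discussion

Correlation along the depth offsets the explosion over an open range of parameters, with no tuning to a critical value. Our results concern initialization with Gaussian inputs, and the width tends to infinity before the depth. The events responsible have probability of order $L^{-2}$, so we expect the asymptotics to require widths and batch sizes well above $L^2$. We prove no finite-batch statement, report no experiments, and make no claim about training. At the threshold itself, we have shown only that the growth is subexponential.

## A Appendix

Positive constants $c,C$ may change from line to line. They depend on $\rho$ and $\beta$, and in A.1 also on the fixed depth.

### A.1 Proof of Proposition 2.1

Put $u^n=\sqrt{1+\rho^2}\,x^n$, and let $J^n=\partial u^n/\partial u^k$ have rows $J^n_i$. At layer $n$, write

$$y=(u^n)^+-\mathbb E_x(u^n)^+,\qquad \Sigma=\mathbb E_xyy^\top,\qquad \nu^2=\mathrm{Var}X_n^+ .$$

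Let $w_i=\rho\mathbf e_i+\omega_i/\sqrt d$ be row $i$ of $W^n$, and let $\hat\sigma_i^2=w_i^\top\Sigma w_i$. Then

$$u_i^{n+1}=b+\sqrt{1+\rho^2}\,\frac{w_i^\top y}{\hat\sigma_i},\qquad |J_i^{n+1}|^2=(1+\rho^2)\frac{w_i^\top Nw_i}{\hat\sigma_i^2}, \tag{4}$$

where $N$ is the Gram matrix of the vectors $1\{u_j^n>0\}J_j^n$.

We first replace $\hat\sigma_i^2$ in (4) by $\max(\hat\sigma_i^2,\nu^2/4)$. In this modified network, $u_i^n$, $\hat\sigma_i$ and $\|J^n\|_{\rm op}$ have all moments bounded uniformly in $d$. This follows by induction from conditional Gaussianity, Jensen's inequality, and the bounded moments of $\|W^n\|_{\rm op}$.

Call a variable *small* if all its moments are bounded and its $L^1$ norm is $O(d^{-c})$. By interpolation, each of its $L^p$ norms then decays polynomially.

Run the network on two independent inputs, giving $u^n$ and $\tilde u^n$. We construct inductively $2d$ independent copies $X_{n,i},\tilde X_{n,i}$ of (1), independent of $W^n,W^{n+1},\dots$, such that

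$$u_i^n-X_{n,i},\qquad \tilde u_i^n-\tilde X_{n,i},\qquad\text{and, for } n\ge k,\quad |J_i^n|^2-\Gamma_{n,i}$$

are small uniformly in $i$. The first two vanish at $n=0$, and the third vanishes at $n=k$.

Assume the claim at layer $n$. For $f(t)=t^+$ or $(t^+)^2$, independence of the copies gives

$$\mathbb E\big(\mathbb E_xf(u_i^n)-\mathbb Ef(X_n)\big)^2=\mathbb E\big[(f(u_i^n)-\mathbb Ef(X_n))(f(\tilde u_i^n)-\mathbb Ef(X_n))\big]=O(d^{-c}).$$

Thus $y_i-(X_{n,i}^+-m_n)$ and $\Sigma_{ii}-\nu^2$ are small. Averaging over $i$, the Gram matrix $\Lambda$ of $y/\sqrt d$ and $\tilde y/\sqrt d$ equals $\nu^2I_2$ up to a small error. Hence $\|\Sigma\|_F^2/d^2=\mathbb E_{x,\tilde x}\Lambda_{12}^2$ is small. So is $\|N\|_F^2/d^2\le\|J^n\|_{\rm op}^4/d$.

For $H\in\{\Sigma,N\}$, the conditional mean and variance of $w_i^\top Hw_i$ are

$$\rho^2H_{ii}+\frac{\mathrm{tr}H}d,\qquad \frac{4\rho^2|H\mathbf e_i|^2}d+\frac{2\|H\|_F^2}{d^2}.$$

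By exchangeability of the units, this variance has expectation $(4\rho^2+2)\mathbb E\|H\|_F^2/d^2$. Therefore $\hat\sigma_i^2-(1+\rho^2)\nu^2$ is small. Since $X_n$ has a bounded density, $1\{u_i^n>0\}-1\{X_{n,i}>0\}$ is small too. The second identity in (4) now gives (2), up to a small error.

Conditionally on the past, the pairs $(\omega_i^\top y,\omega_i^\top\tilde y)/\sqrt d$ are independent $N(0,\Lambda)$ vectors. Write them as $\Lambda^{1/2}(Z_{n+1,i},\tilde Z_{n+1,i})$ with fresh standard normal variables, enlarging the probability space if necessary. Since $\Lambda^{1/2}-\nu I_2$ is small, the first identity in (4) gives (1), up to a small error. This completes the induction. Averaging $|J_i^L|^2$ over $i$ and $x$ proves the proposition for the modified network.

Finally, with probability tending to one, $\mathrm{tr}\,\Sigma/d\ge\nu^2/2$ and $\|\Sigma\|_F^2/d^2\le d^{-c}$. Gaussian integration gives

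$$\mathbb E_{\omega_i}e^{-t\hat\sigma_i^2}\le\det(I+2t\Sigma/d)^{-1/2}\le\exp\big(-t\,\mathrm{tr}\,\Sigma/d+t^2\|\Sigma\|_F^2/d^2\big).$$

Taking $t=d^{c/2}$ bounds the conditional probability of $\hat\sigma_i^2\le\nu^2/4$ by $\exp(1-\nu^2d^{c/2}/4)$. By a union bound, the modified and original networks coincide with probability tending to one. ∎

### A.2 A Comparison Lemma

Let $X$ be integrable and unbounded above. Then $\psi_X(t)=\mathbb E(X-t)^+$ is a decreasing convex bijection from $\mathbb R$ to $(0,\infty)$. Put

$$\Pi_X(w)=P\big(X>\psi_X^{-1}(w)\big),$$

and write $X\preceq Y$ if $\Pi_X\ge\Pi_Y$. This is the form of the excess wealth order that we use.

**Lemma A.1.** *Let $X\preceq Y$, and let $Z$ be independent of both.*

(a) *$\mathbb E\varphi(X-\mathbb EX)\le\mathbb E\varphi(Y-\mathbb EY)$ for every convex $\varphi$.*

(b) *$\theta X+t\preceq\theta'Y+t'$ for $0<\theta\le\theta'$ and all $t,t'$.*

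(c) *If $\mathbb EX=\mathbb EY$, then $X^+\preceq Y^+$.*

(d) *$Z\preceq X+Z\preceq Y+Z$.*

*Proof.* The left derivative of $\psi_X^{-1}$ is $-1/\Pi_X$. Thus $X\preceq Y$ if and only if $\psi_Y^{-1}-\psi_X^{-1}$ is nonincreasing. This difference tends to $\mathbb EY-\mathbb EX$ as $w\to\infty$. For equal means we obtain $\psi_Y\ge\psi_X$, which is the convex order. Since $\Pi$ is invariant under translation, (a) follows.

Part (b) holds because $\Pi_{\theta X+t}(w)=\Pi_X(w/\theta)$ and $\Pi_X$ is nondecreasing.

For (c), $\Pi_{X^+}(w)$ equals $\Pi_X(w)$ if $w\le\mathbb EX^+$, and equals $1$ otherwise. By (a), $\mathbb EX^+\le\mathbb EY^+$, so $\Pi_{X^+}\ge\Pi_{Y^+}$.

For (d), monotonicity of $\psi_Y^{-1}-\psi_X^{-1}$ is equivalent to the following property: for every $a$, the function $f(t)=\psi_Y(t+a)-\psi_X(t)$ never takes a negative value after a positive one. Convolution with the normal density $\phi$ preserves this property. Indeed, the claim is immediate if $f$ has constant sign. Otherwise $f\le0$ to the left of some $t_0$ and $f\ge0$ to its right, and

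$$\frac{(f*\phi)(t)}{\phi(t-t_0)}=\int f(y)\,e^{t(y-t_0)-(y^2-t_0^2)/2}\,dy$$

is nondecreasing in $t$. As $\psi_{X+Z}=\psi_X*\phi$, we get $X+Z\preceq Y+Z$.

The function $\psi_X(t+a)-t^-$ is nondecreasing for $t\le0$ and positive for $t\ge0$. The same argument applied to it gives $Z\preceq X+Z$. ∎

### A.3 Proof of Theorem 2.2

**Step 1: a monotone extension.** Consider laws that are unbounded above, with mean $b$ and deficit $D(X):=1+\rho^2-\mathrm{Var}X\ge0$. Define

$$\Theta(X)=\frac{\rho}{\sqrt{\mathrm{Var}X^++D(X)}},\qquad \mathcal TX=\Theta(X)(X^+-\mathbb EX^+)+b+Z .$$

Direct calculation gives

$$D(\mathcal TX)=\Theta(X)^2D(X),\qquad \frac{\rho^2}{\Theta(X)^2}=1+\rho^2+b^2-\mathbb E(X^-)^2-(\mathbb EX^+)^2. \tag{5}$$

Thus $\mathcal T$ preserves this class, and it agrees with (1) when $D=0$. By (5) and Lemma A.1(a), both $\Theta(X)$ and $\mathbb EX^+$ are monotone for $\preceq$. By parts (b)–(d), so is $\mathcal T$.

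Let $\underline X_n=\mathcal T^n(b+Z)$, with associated values $\underline\theta_n$, $\underline m_n$ and $D_n$. We have $\underline X_0\preceq\underline X_1$ by (d), and $\underline X_0\preceq X_0$ by (b). Hence

$$\underline X_n\preceq\underline X_{n+1},\qquad \underline X_n\preceq X_n .$$

The deficits $D_n$ are positive and nonincreasing, so $\underline\theta_n\le1$ by (5). Write $\underline\theta_n\uparrow\theta$, $\underline m_n\uparrow m$ and $D_n\downarrow D_\infty$.

The functions $\psi_{\underline X_n}$ increase and the variances are bounded. Hence $\underline X_n$ converges in law to some $X_\infty$ of mean $b$. The identity

$$\mathrm{Var}X=2\int\big(\psi_X(t)-(b-t)^+\big)\,dt \tag{6}$$

and monotone convergence give $D(X_\infty)=D_\infty$. Also

$$X_\infty\overset d=\theta(X_\infty^+-m)+b+Z. \tag{7}$$

If $\theta<1$, then $D_\infty=0$ by (5). If $\theta=1$, then $m-b=\mathbb EX_\infty^->0$, and (7) gives $X_\infty^+\overset d=M_{m-b}$. By (3), it follows that $m-b=\delta$ and $D_\infty=\rho^2-v$.

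Suppose $\rho^2\le v$. In both cases $D_\infty=0$. By (6), the nonnegative, uniformly Lipschitz functions $\psi_{X_n}-\psi_{\underline X_n}$ have integrals $D_n/2\to0$. So $X_n$ converges in law to $X_\infty$, which has the same variance. Consequently $X_n^2$ is uniformly integrable, $m_n\to m$, and $\theta_n\to\theta$. This proves the first assertion.

From now on, suppose $\rho^2>v$. Then $X_*=M_\delta-\delta+Z$ is a fixed point of $\mathcal T$ with deficit $\rho^2-v$. Since $\underline X_0\preceq X_*$, we have $\underline X_n\preceq X_*$ for all $n$. Thus $D_\infty>0$, $\theta=1$ and $m=\mathbb EM_\delta$.

**Step 2: a random walk representation.** Put $s_0=1$, $s_{n+1}=s_n/\theta_n$ and $\delta_{n+1}=\theta_nm_n-b$. From $\theta_n\ge\underline\theta_n$, $m_n\ge\underline m_n$ and (5),

$$\sup_{n\ge k}\frac{s_n^2}{s_k^2}\le\frac{D_k}{D_\infty}\xrightarrow[k\to\infty]{}1,\qquad \liminf m_n\ge m,\qquad \liminf\delta_n\ge\delta. \tag{8}$$

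In particular, $s_n$ is bounded. So are $m_n$, $\theta_n$ and $\delta_n$, because $\mathbb EX_n^2$ is constant and $\mathrm{Var}X_n^+\ge\mathrm{Var}\underline X_0^+$. Fix $n_0\ge1$ such that $\delta_n\ge\delta/2$ for $n\ge n_0$.

Define $S_{-1}=T_{-1}=0$ and

$$S_n=\sqrt{1+\rho^2}Z_0+\sum_{i=1}^ns_iZ_i,\qquad T_n=-b+\sum_{i=1}^ns_i\delta_i,\qquad A_{k,n}=(S_n-S_k)-(T_n-T_k).$$

For $n\ge n_0$, both $T_n-T_{n-1}$ and $T_{n+1}-T_n$ are comparable to $s_n$.

Let $\zeta_n$ be the last $k\le n$ with $X_k\le0$, and let $\zeta_n=-1$ if there is none. Recursion (1) reads $s_{n+1}X_{n+1}=s_nX_n^++s_{n+1}(Z_{n+1}-\delta_{n+1})$. Therefore

$$s_nX_n^+=\max_{-1\le k\le n}A_{k,n}=A_{\zeta_n,n}. \tag{9}$$

In particular,

$$\mathbb E\big((S_n-T_n)^+\big)^2\le Cs_n^2. \tag{10}$$

If $T_n$ were bounded, (10) would bound $s_n$ away from zero, a contradiction. Hence $T_n\to\infty$.

Write $\Delta_k=T_n-T_k$. For $n_0\le k<n$, (8) gives $\mathrm{Var}A_{k,n}\le Cs_k\Delta_k$. For a sufficiently small fixed $\kappa>0$, it follows that $\mathbb Ee^{2\kappa A_{k,n}/s_k}\le e^{-\kappa\Delta_k/s_k}$. Thus, for $y\ge0$,

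$$P(A_{k,n}>y)\le e^{-\kappa(\Delta_k+2y)/s_k},\qquad \mathbb E(A_{k,n}^+)^2\le Cs_k^2e^{-\kappa\Delta_k/s_k}. \tag{11}$$

For the finitely many $k<n_0$, the variance is $O(T_n)$, and the same argument gives $\mathbb E(A_{k,n}^+)^2\le Ce^{-cT_n}$.

**Step 3: recent layers cannot supply the variance.** We claim that for every $\varepsilon>0$ there are $\eta\in(0,1)$ and $N\ge n_0$ with the following property. If $N\le j\le n$ and $\max_{j\le k\le n}s_k^2\le(1+\eta)s_{n+1}^2$, then

$$(\rho^2-v-\varepsilon)s_{n+1}^2\le\sum_{k=-1}^{j-1}\mathbb E(A_{k,n}^+)^2. \tag{12}$$

Indeed, (9) gives

$$\rho^2s_{n+1}^2+m_n^2s_n^2=s_n^2\,\mathbb E(X_n^+)^2\le\mathbb E\Big(\max_{j\le k\le n}A_{k,n}\Big)^2+\sum_{k<j}\mathbb E(A_{k,n}^+)^2 .$$

Let $N\to\infty$ and $\eta\to0$. By (8), uniformly for $j\le i\le n$, we have $s_i/s_{n+1}\to1$ and $\delta_i\ge\delta-o(1)$. The left side is therefore at least $(\rho^2+m^2-o(1))s_{n+1}^2$.

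The squared maximum is convex in the increments $s_iZ_i$, so its expectation increases when their variances are raised to a common value. It also increases when the drifts $s_i\delta_i$ are lowered to a common value. Its expectation is thus at most

$$(1+o(1))s_{n+1}^2\,\mathbb EM_{\delta-o(1)}^2=(v+m^2+o(1))s_{n+1}^2 .$$

This proves (12).

**Step 4: a first bound on $s_n$.** We show that $s_n^2e^{\lambda T_n}$ is bounded for some $\lambda>0$. Take $\varepsilon=(\rho^2-v)/2$ in Step 3, and let $C_0=\sup_n|T_{n+1}-T_n|$. Choose $K>C_0$ large, and then $\lambda>0$ small enough that

$$e^{\lambda(K+C_0)}\le1+\eta,\qquad \lambda\le\frac{\kappa}{2\sup_k s_k},\qquad \sum_{k<n_0}\mathbb E(A_{k,n}^+)^2\le Ce^{-\lambda T_n}.$$

Suppose the sequence is unbounded, and let $n+1$ be a large index at which it sets a record. Then $s_k^2\le s_{n+1}^2e^{\lambda(\Delta_k+C_0)}$ for $k\le n$. Let $j$ be the first index $\ge n_0$ with $\Delta_j\le K$. Step 3 applies to this $j$. By (11),

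$$\sum_{n_0\le k<j}\mathbb E(A_{k,n}^+)^2\le Cs_{n+1}^2\sum_{n_0\le k<j}e^{-\kappa\Delta_k/(2s_k)}\le Cs_{n+1}^2\sum_{n_0\le k<j}\frac{T_{k+1}-T_k}{\Delta_k^2}\le\frac{Cs_{n+1}^2}{K-C_0}.$$

Here we used $e^{-y}\le Cy^{-2}$, and $C$ does not depend on $K$ or $\lambda$. For large $K$, this term is absorbed by the left side of (12). We obtain $s_{n+1}^2\le Ce^{-\lambda T_n}$, so the records are bounded, a contradiction.

Hence $s_n\le Ce^{-\lambda T_n/2}$, and

$$\sum_{k>n}s_k^2\le C\sum_{k>n}(T_k-T_{k-1})e^{-\lambda T_k/2}\le Ce^{-\lambda T_n/2}. \tag{13}$$

**Step 5: exact asymptotics.** By (13), $\sigma^2=\lim\mathrm{Var}S_n$ is finite. Let $h(t)=\mathbb E((\sigma Z-t)^+)^2$. The Gaussian tail satisfies

$$h(t)\sim\frac{2\sigma^4}{t^2}\bar\Phi(t/\sigma),\qquad -\frac{h'(t)}{h(t)}\sim\frac t{\sigma^2}.$$

Together with (13), this shows that for every $y_n=o(1/T_n)$,

$$\mathbb E\big((S_n-T_n-y_n)^+\big)^2\sim h(T_n+y_n)\sim h(T_n),\qquad P(S_n-T_n>y_n)\sim q_n:=\bar\Phi(T_n/\sigma). \tag{14}$$

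Let $j_n$ be the first index $\ge n_0$ with $T_n-T_{j_n}\le T_n^{-2}$. Then $j_n\to\infty$. We claim that

$$\sum_{0\le k<j_n}\Big(P(A_{k,n}>0)+\mathbb E(A_{k,n}^+)^2\Big)=o(h(T_n)). \tag{15}$$

By (8) and (10), the number of terms is at most $n\le CT_n/s_n\le e^{(1/4+o(1))T_n^2/\sigma^2}$. Fix $n_1\ge n_0$ with $\sum_{k>n_1}s_k^2\le\sigma^2/8$. There are three kinds of terms.

- For the finitely many $0\le k<n_1$, the variable $A_{k,n}$ has mean $-T_n+O(1)$ and variance at most $\sigma^2-1$. Each such term is $o(h(T_n))$.
- If $k\ge n_1$ and $T_k\le T_n/2$, the term is at most $Ce^{-T_n^2/\sigma^2}$.
- Otherwise $s_k\le Ce^{-\lambda T_n/4}$ and $\Delta_k>T_n^{-2}$. By (11), the term is at most $C\exp(-cT_n^{-2}e^{\lambda T_n/4})$.

Since $h(T_n)=e^{-(1/2+o(1))T_n^2/\sigma^2}$, (15) follows.

Put $r_n=s_n^2/h(T_n)$. By (10), it is bounded away from zero. Choose a subsequence with $r_{n+1}\to\limsup r_n$, using record indices if this limit is infinite. Along it, $\max_{j_n\le k\le n}r_k\le(1+o(1))r_{n+1}$. Since $h(T_k)\sim h(T_{n+1})$ uniformly in this range, Step 3 applies for every $\varepsilon$. Equations (12), (14) and (15) give

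$$\limsup r_n\le1/(\rho^2-v).$$

For the reverse bound, let $K>0$ and $\varphi(y)=y^2-((y-K)^+)^2$. This function is convex and nonnegative. By Lemma A.1(a),(c) and Fatou's lemma,

$$\liminf\mathbb E\varphi(X_n^+-m_n)\ge\liminf\mathbb E\varphi(\underline X_n^+-\underline m_n)\ge\mathbb E\varphi(M_\delta-m).$$

For a given $\varepsilon\in(0,v)$, the last expression exceeds $v-\varepsilon$ when $K$ is large. By (9), for large $n$,

$$\rho^2s_{n+1}^2=s_n^2\,\mathrm{Var}X_n^+\ge(v-\varepsilon)s_n^2+\mathbb E\big((S_n-T_n-(m_n+K)s_n)^+\big)^2 .$$

The last term is asymptotic to $h(T_{n+1})$ by (14), and $s_n\ge(1-o(1))s_{n+1}$ by (8). Letting $\varepsilon\to0$, we conclude that

$$s_n^2\sim\frac{h(T_n)}{\rho^2-v}. \tag{16}$$

In particular, $\theta_n=s_n/s_{n+1}\to1$. By (5) and Lemma A.1(a),

$$0\le m_n^2-\underline m_n^2\le\rho^2(\underline\theta_n^{-2}-\theta_n^{-2})\to0.$$

So $m_n\to m$ and $\delta_n\to\delta$.

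The function $f(t)=1/(t\sqrt{h(t)})$ satisfies $f'(t)\sim1/(2\sigma^2\sqrt{h(t)})$. Since $T_{n+1}-T_n\sim\delta s_n$, (16) gives

$$f(T_{n+1})-f(T_n)\to\frac{\delta}{2\sigma^2\sqrt{\rho^2-v}}.$$

Summing gives $T_ns_n\sim2\sigma^2/(\delta n)$. Taking logarithms gives $T_n^2\sim4\sigma^2\log n$. Therefore

$$s_n^2\sim\frac{\sigma^2}{\delta^2n^2\log n},\qquad q_n\sim\frac Q{n^2},\qquad Q:=\frac{2(\rho^2-v)}{\delta^2}. \tag{17}$$

**Step 6: the last closed gate.** For $k<n$, the event $\zeta_n=k$ implies $A_{k,n}>0$. By (16), $s_k\sim s_n$ uniformly for $j_n\le k\le n$. Thus (11) and (15) give

$$P(\zeta_n=k)\le Ce^{-c(n-k)}\quad(j_n\le k\le n),\qquad P(0\le\zeta_n<j_n)=o(q_n). \tag{18}$$

The event $O_n=\{\zeta_n=-1\}$ implies $S_n>T_n$. Conversely, if $S_n-T_n>T_n^{-2}$ and $O_n$ fails, then (9) gives $A_{k,n}>T_n^{-2}$ for some $0\le k<n$. By (11), (15) and (17), this has probability at most

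$$o(q_n)+n\,e^{-c/(T_n^2s_n)}=o(q_n).$$

Hence $P(O_n)\sim q_n$ by (14).

On $O_n$ we have $s_nX_n=S_n-T_n$. Since $\mathbb E((S_n-T_n)^+)^4=O(q_nT_n^{-4})$, Cauchy–Schwarz shows that $\{S_n>T_n\}\setminus O_n$ contributes $o(h(T_n))$ to $\mathbb E((S_n-T_n)^+)^2$. Therefore

$$\mathbb E[X_n^2;O_n]\sim h(T_n)/s_n^2\to\rho^2-v.$$

Finally, by (18), $X_n^+=\max_{n-\ell\le k\le n}A_{k,n}/s_n$ except with probability $Ce^{-c\ell}+o(1)$. Letting $n\to\infty$ and then $\ell\to\infty$ shows that $X_n^+$ converges in law to $M_\delta$. ∎

### A.4 Proof of Theorem 2.3

**The renewal equation.** For any $\rho$, define $s_n=\prod_{i<n}\theta_i^{-1}$, and let $P_{k,n}=P(X_k>0,\dots,X_n>0)$. Start (2) at $k=0$, and put $e_0=1$ and $e_{n+1}=\rho^{-2}s_n^2\,\mathbb E[B_n\Gamma_n]$. Then $s_{n+1}^2\Gamma_{n+1}=B_ns_n^2\Gamma_n+e_{n+1}$. Iterating gives

$$\rho^2e_{n+1}=\sum_{k=0}^nP_{k,n}e_k,\qquad G_L=(1+\rho^2)\frac{e_L}{s_L^2}\quad(L\ge1). \tag{19}$$

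In both cases of A.3, we showed that $\theta_n\to\theta$, $m_n\to m$, and $X_n$ converges in law to $X_\infty$. Let $(X'_n)_{n\in\mathbb Z}$ be the stationary chain given by (7). Its marginal has a density, so for each fixed $\ell\ge1$,

$$P_{n+1-\ell,n}\to p_\ell:=P(X'_1>0,\dots,X'_\ell>0).$$

Put $F(z)=\sum_{\ell\ge1}p_\ell z^\ell$.

**Two facts about $F$.** Iterating the stationary recursion gives

$$(X'_0)^+=\sup_{\ell\ge0}\sum_{j=0}^{\ell-1}\theta^j(Z_{-j}-\theta m+b).$$

The derivative of this variable in $Z_{-j}$ is $\theta^j1\{X'_{-j}>0,\dots,X'_0>0\}$. The Gaussian Poincaré inequality bounds the variance by the sum of the mean squared derivatives. By the Hermite expansion, equality requires an affine function. Since $(X_0')^+$ is nonnegative and nonconstant,

$$\theta^2\,\mathrm{Var}X_\infty^+<F(\theta^2). \tag{20}$$

For the chain $X'_{n+1}=(X'_n)^+-\delta+Z_{n+1}$, the number $p_\ell$ is the probability that the maximum defining $M_\delta$ occurs at time $\ell$ or later. By Sparre Andersen's theorem, the time of the maximum has the same law as the number of positive partial sums (Feller, 1971, XII.8). For this chain, therefore,

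$$F(1)=\sum_{\ell\ge1}\bar\Phi(\delta\sqrt\ell)=\tau. \tag{21}$$

The proof of (20) applies to this chain for any $\delta>0$, and gives $v<\tau$.

**Parts 1 and 2.** Fix $0<z<1$. By (19), $z^{n+1}e_{n+1}$ is a combination of the earlier terms $z^ke_k$, with positive coefficients $\rho^{-2}P_{k,n}z^{n+1-k}$. By dominated convergence, the sum of these coefficients tends to $F(z)/\rho^2$. By induction, $z^ne_n$ is bounded above if $F(z)<\rho^2$, and bounded away from zero if $F(z)>\rho^2$.

Suppose $\rho^2<\tau$. If $\rho^2\le v$, then $\theta^2\mathrm{Var}X_\infty^+=\rho^2$, and (20) gives $F(\theta^2)>\rho^2$. If $\rho^2>v$, then $\theta=1$, and (21) gives the same inequality. Hence $F(z_0)=\rho^2$ has a unique root $z_0\in(0,\theta^2)$, and $e_n^{1/n}\to1/z_0$. Since $s_n^{-2/n}\to\theta^2$,

$$G_L^{1/L}\to\chi=\theta^2/z_0>1 .$$

If $\rho^2=\tau$, then $\theta=1$ and $F(z)<\rho^2$ for every $z<1$. Thus $\limsup e_n^{1/n}\le1$. Also $\rho^2e_{n+1}\ge P(O_n)\sim Q/n^2$. This proves Part 2.

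**Part 3.** Suppose $\rho^2>\tau$. Since $P_{k,n}=P(\zeta_n<k)$, Step 6 gives, uniformly for $0\le k\le n$,

$$P_{k,n}=(1+o(1))q_n+P(j_n\le\zeta_n<k),\qquad P(j_n\le\zeta_n<k)\le Ce^{-c(n-k)} .$$

Put $w_n=(n+1)^2e_n$, $\mathcal E_n=\sum_{k\le n}e_k$, and

$$U_{k,n}=\frac{(n+2)^2}{(k+1)^2}\,P(j_n\le\zeta_n<k).$$

Then (17) and (19) give

$$\rho^2w_{n+1}=(Q+o(1))\,\mathcal E_n+\sum_{k=0}^nU_{k,n}w_k. \tag{22}$$

We have $U_{k,n}\le C(n-k+2)^2e^{-c(n-k)}$, and $U_{n+1-\ell,n}\to p_\ell$ for each $\ell$. Therefore $\sum_kU_{k,n}\to\tau<\rho^2$.

Divide (22) by $\mathcal E_{n+1}$ and use $\mathcal E_k\le\mathcal E_{n+1}$. By induction, $w_n/\mathcal E_n$ is bounded. Hence $\mathcal E_{n-1}/\mathcal E_n\ge1-C/n^2$, so $\mathcal E_\infty<\infty$ and $w_n$ is bounded. Taking upper and lower limits in (22), with dominated convergence, now gives

$$w_n\to\frac{Q\,\mathcal E_\infty}{\rho^2-\tau}.$$

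Combining this with (17) and (19),

$$G_L\sim\alpha\log L,\qquad \alpha=2\,\frac{\rho^2-v}{\rho^2-\tau}\cdot\frac{(1+\rho^2)\,\mathcal E_\infty}{\sigma^2}.$$

For an intermediate layer $k$, define $e_k^{(k)}=1$ and $\rho^2e_{n+1}^{(k)}=\sum_{j=k}^nP_{j,n}e_j^{(k)}$. As in (19),

$$G_{k,L}=(1+\rho^2)\,s_k^2\,e_L^{(k)}/s_L^2 .$$

Positivity of the coefficients gives $e_L\ge e_ke_L^{(k)}$. Hence $G_{k,L}\le(s_k^2/e_k)G_L\le C\log L$, because $s_k^2/e_k=(1+\rho^2)/G_k\to0$. For the lower bound, $\rho^2e_L^{(k)}\ge P_{k,L-1}\ge P(O_{L-1})\ge cL^{-2}$, while $s_k\ge cs_L$ by (8). ∎

### A.5 Proof of Corollary 2.4

The summands in the series for $\mathbb EM_\delta$ and $\tau$ decrease in $\ell$. Comparing with their integrals over $(0,\infty)$ gives

$$\frac1{2\delta}-1\le\mathbb EM_\delta\le\frac1{2\delta},\qquad \frac1{2\delta^2}-\frac12\le\tau\le\frac1{2\delta^2}. \tag{23}$$

Let $\beta\le0$. As $\rho$ increases, $b$ is nonincreasing, so $\delta$ is nondecreasing and $\tau$ is nonincreasing. Thus $\rho^2-\tau$ increases strictly and continuously from a negative value to $+\infty$, and has a unique zero $\rho_*(\beta)$. For $\beta<0$, we have $\delta\ge-b\ge|\beta|$, so $\rho_*(\beta)^2\le1/(2\beta^2)$. For $\beta=0$, (23) gives $\delta\ge1/(2\delta)-1$. Hence $\delta\ge(\sqrt3-1)/2$ and $\tau\le2+\sqrt3<4$.

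Let $\beta>0$. As $\rho\to\infty$, we have $b\to\infty$ and $\delta\to0$. By (23), $b\sim1/(2\delta)$ and $\tau\sim2b^2\sim2\beta^2\rho^2$. If $\beta<1/\sqrt2$, then $\tau<\rho^2$ for all large $\rho$.

If $\beta\ge1/\sqrt2$, then $0<b<1/(2\delta)$ gives, for every $\rho$,

$$1+\rho^2=\frac{b^2}{\beta^2}\le2b^2<\frac1{2\delta^2}\le\tau+\frac12 .$$

Thus $\rho^2<\tau$, and Theorem 2.3 completes the proof. ∎
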